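# Unique Factorization up to Gaussian Rotations for Reduced MDPs with Connected Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with many sub-actions is easier when the environment consists of independent subsystems. If these subsystems are seen only through an entangled state, it is unclear whether the data determine them, or whether a finest grouping of the sub-actions exists. We answer both questions for Markov decision processes (MDPs) on arbitrary standard Borel spaces, under three conditions on a transition with random actions: the current and next state have the same null sets, the transition has a density, and the current state determines no nonconstant function of the next state. Once the state is reduced by discarding observation noise, every such MDP is a countable product of indecomposable MDPs. This product is unique if and only if no two factors are uncontrolled Gaussian systems with the same covariance. The result needs no smoothness, moment, faithfulness or sufficient-variability assumption. We deduce that a finest action grouping exists for every square-integrable reward on the reduced MDP. We also prove qualitative stability, uniformly over all measurable encoders. Two counterexamples show that neither the density condition nor the last condition can be dropped.

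**Keywords:** Reinforcement Learning, Causal Representation Learning, Identifiability

## 1. Introduction

A treatment plan, or the joint move of a team, is made up of many sub-actions. When groups of sub-actions drive independent subsystems with additive rewards, the optimal Q-function is a sum over the groups. This structure can make offline reinforcement learning (RL) more efficient (Tang et al., 2022).

Ehrlichman et al. (2026) propose to discover the groups from data, in a model where the observed state is an unknown invertible mixture of the subsystem states. Their analysis posits one true factorization. An MDP can, however, be a product in several coordinate systems at once. If these products were incompatible, discovery would have no well-defined target. This can happen: Section 6.3 gives a finite MDP that factors over $\{1\},\{2,3\}$ and over $\{1,2\},\{3\}$, but not over $\{1\},\{2\},\{3\}$.

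In this work, we describe all factorizations of an MDP that has a connected transition density (Assumption 1). The key step is to construct finite-dimensional spaces of state features, from the transition law alone, on which *every* factorization acts by orthogonal projections. Comparing arbitrary measurable coordinate systems then becomes a problem in linear algebra.

Under Assumption 1, and after observation noise is removed, our contributions are: **(1)** We prove that the MDP has a prime factorization, and that rotations among uncontrolled Gaussian primes are its only ambiguity. Every controlled prime is therefore identifiable. **(2)** We prove that a finest action grouping exists, also when a square-integrable reward must be additive. **(3)** We prove that encoders that nearly factor the MDP nearly recover its identifiable primes, with no restriction on the encoder class. This last result gives consistency but no rate.

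## 2. Related Work

Tang et al. (2022) study additive Q-functions for a given grouping. Ehrlichman et al. (2026) estimate the grouping by pairwise conditional independence tests. Neither paper compares different latent factorizations or identifies the latent states. Pairwise tests also need a faithfulness condition (Section 6.2), which our criterion avoids.

Without actions, our problem is nonlinear independent subspace analysis. Nonlinear mixtures of i.i.d. sources are not identifiable (Hyvärinen and Pajunen, 1999). The closest positive results use temporal dependence (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). They give sufficient conditions for scalar sources, smooth mixing maps and smooth densities with nondegenerate mixed log-derivatives. They also treat settings that we do not, such as additive output noise and dependence among more than two time points. Results for interacting latent variables use variability, sparsity or intervention assumptions (Lachapelle et al., 2022; Lippe et al., 2022; Yao et al., 2022). Klindt et al. (2026) and Zhang et al. (2026) identify Gaussian latent states up to orthogonal maps, with error bounds. We give a necessary and sufficient condition, for measurable mixing and factors of any type or dimension.

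Our theorem has the form of de Rham's (1952) decomposition theorem, with Gaussian systems in the role of Euclidean space. Related uniqueness theorems hold for relational structures (McKenzie, 1971) and for *linear* decompositions of random vectors (Gutch and Theis, 2012). Lemma A3 is a version of the latter that needs no moments.

The linearization also has precursors. Eigenfunctions of product systems are used for source separation by Singer (2006) and by Sprekeler et al. (2014), who successively remove functions of the sources already found. Additive functions of independent σ-fields are central to Tsirelson (2014). Our construction applies these ideas to the square root of the density. It works without regularity, with repeated eigenvalues, and for all factorizations simultaneously.

## 3. Preliminaries

**Problem setup.** The state space $\mathcal S$ is standard Borel. An action has $D\ge0$ sub-actions, each in a standard Borel space that we identify with a subset of $\mathbb R$. Given a state law $\mu$ and a kernel $p$, the *reference transition* is

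$$S\sim\mu,\qquad A\sim\nu=\nu_1\otimes\dots\otimes\nu_D\ \text{ independently of }S,\qquad S'\sim p(\cdot\mid S,A).$$

Let $\mu'$ be the law of $S'$. The behavior policy need not be $\nu$. Unconfounded logs whose state-action law dominates $\mu\otimes\nu$ determine $p$ wherever we use it. We write $A^g$ for the sub-actions indexed by $g\subseteq[D]$, and $\|\cdot\|$ for the $L^1$ (total variation) norm.

**Assumption 1** *[Connected transition density]*

*(i) **Common support:** $\mu$ and $\mu'$ have the same null sets.*

*(ii) **Density:** $(S,A,S')$ has a density $\kappa$ with respect to $\mu\otimes\nu\otimes\mu'$.*

*(iii) **Connectedness:** if $f(S)=f'(S')$ almost surely, then $f(S)$ is almost surely constant.*

Condition (iii) says that $S$ and $S'$ have no common information in the sense of Gács and Körner (1973). The assumption holds whenever $\mu$ and all $p(\cdot\mid s,a)$ have positive densities with respect to one σ-finite measure. It also holds on a countable space if $\mu$ has full support and the chain driven by $\nu$ is irreducible with positive holding probabilities.

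A *statistic* is a measurable map from $\mathcal S$ to a standard Borel space. We ignore null sets and identify statistics that generate the same σ-field. Uniqueness therefore always means uniqueness up to order and invertible relabeling of each factor.

**Definition 1** *[Reduced MDP] A statistic $\phi$ is sufficient if $\kappa(s,a,s')$ is a function of $(\phi(s),a,\phi(s'))$. The reduced state is*

$$R(s)=\big(\kappa(s,\cdot,\cdot),\ \kappa(\cdot,\cdot,s)\big)\in L^1(\nu\otimes\mu')\times L^1(\mu\otimes\nu).$$

*The MDP is reduced if $R(s)$ determines $s$.*

The map $R$ merges states that have the same forward and backward laws. It is the kinematic state abstraction of Misra et al. (2020).

**Causal structure of the MDP.**

**Definition 2** *[Factorization] A factorization is a finite or countable family of factors $(\phi_k,g_k)$. The $\phi_k$ are jointly sufficient statistics, the $g_k$ are disjoint and possibly empty with union $[D]$, and the triples*

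$$T_k=\big(\phi_k(S),\,A^{g_k},\,\phi_k(S')\big)$$

*are mutually independent. The nonempty $g_k$ form its grouping. A split is a factorization with two factors, called its sides.*

With $z_k=\phi_k(s)$, independence means that the latent states are independent under $\mu$ and move according to $\prod_kp_k(z_k'\mid z_k,a^{g_k})$. Sufficiency covers invertible mixing and noisy observations from which the latent state can be decoded.

Ehrlichman et al. require only that the kernel factor, in invertible coordinates. In two common cases a suitable $\mu$ is then automatically a product:

- If the chain driven by $\nu$ has a unique stationary law, take that law. The product of its marginals is also stationary, so the two coincide.
- If $p$ has positive densities, take the law reached in one step from a fixed state. No recurrence is needed.

A factor is *uncontrolled* if $g_k=\emptyset$, and *trivial* if in addition $\phi_k$ is constant. In a reduced MDP, a nontrivial factor is *prime* if it cannot be replaced by two nontrivial factors that together generate its state and divide its actions between them.

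**Proposition 1** *Under Assumption 1(i) and (ii), $R$ is sufficient and is a function of every sufficient statistic. The transition $(R(S),A,R(S'))$ is reduced. Given any factorization, reducing each factor separately gives a factorization of this reduced MDP with the same groups.*

Reduction preserves Assumption 1, and by Proposition 1 it does not change which groupings occur.

## 4. Theory

We study two questions: **(1)** To what extent does the transition law determine the latent subsystems? **(2)** Is there a finest valid action grouping? We then ask whether the answers survive estimation error. All proofs are in the appendix.

### 4.1. Factorizations are unique up to Gaussian rotations

**Definition 3** *[Gaussian pair] Two distinct primes $k,l$ of a factorization form a Gaussian pair if both are uncontrolled and they are generated by coordinates $\gamma_k,\gamma_l:\mathcal S\to\mathbb R^d$, $1\le d\le\infty$, such that $(\gamma_k(S),\gamma_k(S'))$ and $(\gamma_l(S),\gamma_l(S'))$ are Gaussian with the same covariance. A prime is paired if it belongs to such a pair, and unpaired otherwise.*

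Two independent copies of a stationary Gaussian autoregression are the basic example. Their sum and difference are again independent, so the two copies cannot be identified. Our main result says that nothing else can go wrong.

**Theorem 1** *Consider a reduced MDP that satisfies Assumption 1.*

*(a) Every factorization can be refined to a prime factorization. In particular, a prime factorization exists.*

*(b) Fix a prime factorization. Each factor of any other factorization is generated by some of the unpaired primes, with their actions, and by linear combinations of Gaussian coordinates of the paired primes.*

*(c) Every unpaired prime occurs in every prime factorization. The prime factorization is unique if and only if it contains no Gaussian pair.*

Thus every controlled prime is identifiable, including its latent state and its dynamics. If $\mu$ has an atom, no nonconstant statistic is Gaussian, so the whole factorization is unique. The theorem concerns the law of one transition and does not use the Markov property. With $D=0$, it applies to consecutive observations of any process that meets its hypotheses.

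### 4.2. Identifiability of the groupings

Call a finite factorization *additive* for a reward $r$ if $r(s,a)=\sum_kr_k(\phi_k(s),a^{g_k})$.

**Theorem 2** *Consider a reduced MDP that satisfies Assumption 1, and let $r\in L^2(\mu\otimes\nu)$. There is an additive factorization whose grouping refines the grouping of every additive factorization.*

Gaussian pairs are allowed here, and the reward may depend on them.

Some systems have deterministic coordinates, such as a position that is updated by a noisy velocity. These violate Assumption 1 at one step but may satisfy it at several. Define the *$L$-step MDP* by treating $L$ successive values of each sub-action as one sub-action.

**Corollary 1** *Suppose Assumption 1(i) holds, and for some $L$ the $L$-step MDP is reduced and satisfies Assumption 1. Then Theorems 1 and 2 hold for the original MDP, with "sufficient" replaced by "invertible" in Definition 2.*

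### 4.3. Finite sample considerations

A learned encoder never factors the MDP exactly. Identifiability alone says nothing about approximate solutions, because measurable encoders can oscillate arbitrarily fast.

Let $\psi=(\psi_1,\psi_2)$ be any pair of statistics, with action groups $g$ and $[D]\setminus g$. Let $\Lambda$ be the joint law of the two encoded triples, and let $\Lambda_1,\Lambda_2$ be their separate laws. Let $\kappa_\psi$ be the conditional expectation of $\kappa$ given $(\psi(s),a,\psi(s'))$ under $\mu\otimes\nu\otimes\mu'$. Define

$$\mathcal L(\psi,g)=\|\Lambda-\Lambda_1\otimes\Lambda_2\|+\|\kappa-\kappa_\psi\|.$$

The first term measures dependence and the second measures lost information. The loss vanishes exactly at splits.

**Theorem 3** *Let the MDP satisfy Assumption 1, and fix a prime factorization of its reduction.*

*(a) There is $\varepsilon_0>0$ such that $\mathcal L(\psi,g)<\varepsilon_0$ implies that $g$ is a union of groups of primes.*

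*(b) Let $f$ be a bounded function of the state of an unpaired prime, and let $\eta>0$. There is $\varepsilon>0$ such that $\mathcal L(\psi,g)<\varepsilon$ implies*

$$\mathbb E\,\mathrm{Var}\big(f(S)\mid\psi_i(S)\big)\le\eta\quad\text{for some } i\in\{1,2\}.$$

*If the prime is controlled, $i$ can be taken to be the side that holds its actions.*

*The thresholds depend on the MDP but are uniform over all measurable encoders.*

**Corollary 2** *Let $\mathbb P$ be the law of the reference transition. Let $\widehat{\mathbb P}$ be that of a fitted MDP, with the same $\nu$, for which $(\psi,g)$ is a split. If both satisfy Assumption 1, then $\mathcal L(\psi,g)\le9\|\mathbb P-\widehat{\mathbb P}\|$.*

Hence any sequence of factored models that converges in total variation eventually reports only groups that are valid for the dynamics. Its encoders recover the unpaired primes in the sense of Theorem 3(b).

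## 5. Approach

### 5.1. Learning the groupings

The theory gives an exact population criterion for the groups of the dynamics.

**Corollary 3** *Under Assumption 1, a set $g$ is a union of groups of primes if and only if $\inf_\psi\mathcal L(\psi,g)=0$. The infimum may be restricted to encoders with finitely many values.*

The groups of the primes are therefore the minimal nonempty sets that pass this test.

### 5.2. Policy optimization with learned groupings

Suppose the actions are finite, $\nu$ has full support, the reward is bounded and the horizon is finite. For an additive factorization, the usual backward induction gives

$$Q_h^*(s,a)=\sum_kq_{k,h}(\phi_k(s),a^{g_k}).$$

Indeed, a maximum over separate groups is a sum of maxima, and the expected next value of factor $k$ depends only on its own state and actions. A Q-function that is additive over the grouping of Theorem 2 can therefore represent $Q^*$. No factorization justifies a finer grouping.

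## 6. Examples

### 6.1. A blood pressure simulator

The simulator of Ehrlichman et al. encodes three five-valued latent variables in one observation. Take uniform $\mu$ and $\nu$. The chain is irreducible, every state can stay put, and different states have different successor sets. So the MDP is reduced and satisfies Assumption 1.

Each of the three factors is prime, since five is a prime number and every treatment affects its factor. By Theorem 1, the transition law on the 125 unlabeled observations determines all three latent variables.

### 6.2. Interactions that pairwise tests miss

Let $S'=A^1\oplus A^2\oplus A^3\oplus N$, where $S$ and the sub-actions are uniform bits and $N\sim\mathrm{Bernoulli}(1/4)$ is independent of them. Any two sub-actions are independent given $(S,S')$, so pairwise tests return three singletons. Yet the MDP is reduced, satisfies Assumption 1, and is prime. Corollary 3 returns the correct group $\{1,2,3\}$.

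### 6.3. The assumptions cannot be dropped

**Proposition 2**

*(a) There is a finite, irreducible, aperiodic, reduced MDP that satisfies Assumption 1(i) and (ii), has the groupings $\{\{1\},\{2,3\}\}$ and $\{\{1,2\},\{3\}\}$, and does not have the grouping into singletons.*

*(b) There is a stationary uncontrolled chain that satisfies Assumption 1(i) and (iii), in which distinct states have distinct transition laws, and for whose invertible factorizations Theorem 1(a) and (b) cannot both hold.*

## 7. Conclusion

For reduced MDPs with connected transition densities, we described all factorizations into independent subsystems. The controlled primes and the finest action grouping are determined by the MDP, and the only ambiguity is a rotation among uncontrolled Gaussian primes. Approximate factorizations approach exact ones, whatever the encoder class. We have not identified structure inside a prime, and we have not given convergence rates or an efficient algorithm.

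## Appendix A. Detailed Theoretical Analyses

**Background.** We use four classical results.

- **Darmois (1953) and Skitovich (1953).** Let $\xi_1,\xi_2$ be independent real random variables. If $a_1\xi_1+a_2\xi_2$ and $b_1\xi_1+b_2\xi_2$ are independent and all four coefficients are nonzero, then $\xi_1,\xi_2$ are Gaussian, possibly degenerate.
- **Jordan's lemma** (see Halmos, 1969). Given two orthogonal projections, a finite-dimensional Euclidean space is an orthogonal sum of invariant lines and planes. On each plane, the projections are onto two lines that are neither equal nor perpendicular.
- **Gaussian exponentials** (Janson, 1997). For a linear space of jointly Gaussian variables $\xi$, the variables $e^\xi$ span a dense subspace of $L^2$ of the generated σ-field.
- **Young measures** (Castaing et al., 2004). Let $U^n$ be measurable maps from $(\mathcal S,\mu)$ to a compact metric space. There are a subsequence and a Markov kernel $e$ such that $F(U^n(s))\to\int F\,de(\cdot\mid s)$ weak-* in $L^\infty(\mu)$ for every continuous $F$.

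We also use a consequence of the triangle inequality. For two joint laws $\alpha,\hat\alpha$ and a coordinate $z$,

$$\mathbb E_{z\sim\alpha}\|\alpha(\cdot\mid z)-\hat\alpha(\cdot\mid z)\|\le2\|\alpha-\hat\alpha\|.\tag{1}$$

### A.1. Reduction

**Proof of Proposition 1.** The density $\kappa$ is a function of $(R(s),a,s')$ and also of $(s,a,R(s'))$. The two corresponding conditional expectations commute under the product measure, so $R$ is sufficient. It is a function of any sufficient statistic by definition. The transition of $R$ has the same density $\kappa$, and so it is reduced.

For a split, each $T_i$ has a density $\kappa_i$ with respect to the product of its three marginals. Sufficiency and independence give $\kappa=\kappa_1\kappa_2$. Hence the reduced states $R_1,R_2$ of the two sides are jointly sufficient.

Conversely, integrating $\kappa(s,\cdot,\cdot)$ over the second side's action and next state gives $\kappa_1(\phi_1(s),\cdot,\cdot)$. The backward density is recovered in the same way. So $R_1$, and likewise $R_2$, is a function of $R$.

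For a general factorization, apply this to each factor against the rest to see that each $R_k$ is a function of $R$. By martingale convergence, $\kappa_1\cdots\kappa_n\to\kappa$ in $L^1$. So the $R_k$ are jointly sufficient. ∎

### A.2. Linearization

**Lemma A1** *Consider a reduced MDP that satisfies Assumption 1. There are finite-dimensional Euclidean spaces $W_1,W_2,\dots$ of measurable functions on $\mathcal S$ with the following properties.*

*(a) Together they generate the σ-field of $\mathcal S$, and none contains a nonzero constant.*

*(b) For every split and every $j$, the space $W_j$ is the orthogonal sum of its elements that are functions of $\phi_1$ and its elements that are functions of $\phi_2$.*

**Proof sketch.** The square root of a density is square integrable, so it defines a compact operator. Across a split, eigenfunctions multiply. A product of two nontrivial eigenfunctions has a smaller eigenvalue than either one. Subtracting the conditional expectation given all earlier eigenfunctions therefore removes the products and leaves only sums.

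**Proof.**

*Step 1: two views.* Form $\tilde A$ by erasing each coordinate of $A$ independently with probability $1/2$. Let $(X,Y)$ be either $(S,(\tilde A,S'))$ or $(S',(\tilde A,S))$.

The law of $(X,Y)$ is absolutely continuous with respect to a product measure. It therefore has a density $\varrho$ with respect to the product $\pi\otimes\pi_Y$ of its marginals. If $f(X)=f'(Y)$ almost surely, restrict to the event that all actions are erased. Assumption 1(iii) then shows that $f$ is constant.

On the event that nothing is erased, the conditional law of $Y$ given $X=s$ reveals $\kappa(s,\cdot,\cdot)$ in the first view and $\kappa(\cdot,\cdot,s)$ in the second. Together the two conditional laws determine $R(s)$, and hence $s$. It suffices to construct, for each view, spaces that contain no nonzero constant, satisfy (b), and determine

$$\Phi(x)=\sqrt{\varrho(x,\cdot)}\in L^2(\pi_Y).$$

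Assumption 1(i) lets us combine the two lists.

*Step 2: the top eigenfunction.* Each $\Phi(x)$ is a unit vector. Hence the kernel $\langle\Phi(x),\Phi(\tilde x)\rangle\ge0$ defines a nonzero, compact, positive semidefinite operator $K$ on $L^2(\pi)$.

Let $f$ be a top eigenfunction with $f_+\ne0$. Since $\langle|f|,K|f|\rangle\ge\langle f,Kf\rangle$, both $|f|$ and $f_+$ are top eigenfunctions. Put

$$E=\{f>0\},\qquad y=\int\Phi(x)f_+(x)\,\pi(dx),\qquad F=\{y>0\}.$$

By the definition of $y$, the density $\varrho$ vanishes on $E\times F^c$. For $x\notin E$ we have $\langle\Phi(x),y\rangle=Kf_+(x)=0$, so $\varrho$ also vanishes on $E^c\times F$. Thus $1_E(X)=1_F(Y)$ almost surely, and Step 1 gives $\pi(E)=1$.

Every top eigenfunction therefore has a strict sign, and no two can be orthogonal. The top eigenvalue is simple, with a unit eigenfunction $h>0$.

*Step 3: the spaces.* Rescale $K$ so that its distinct positive eigenvalues are $1=\lambda_0>\lambda_1>\cdots$. Let $\tilde\pi=h^2\pi$, with expectation $\tilde{\mathbb E}$. Define

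$$H_j=\{f/h:Kf=\lambda_jf\},\qquad \mathcal F_j=\sigma(H_0,\dots,H_j),$$

$$W_j=\{u-\tilde{\mathbb E}[u\mid\mathcal F_{j-1}]:u\in H_j\}\quad(j\ge1).$$

Give $W_j$ the inner product of $L^2(\tilde\pi)$. It is finite-dimensional, and its elements have $\tilde\pi$-mean zero. By induction, $W_1,\dots,W_j$ generate $\mathcal F_j$.

The singular value decomposition of $\sqrt\varrho$ gives $\Phi(x)=\sum_n\sigma_nf_n(x)y_n$. Here the $y_n$ are orthonormal and the $f_n$ are eigenfunctions of $K$ with positive eigenvalues. So $\Phi/h$ is measurable with respect to $\bigvee_j\mathcal F_j$. Normalizing $\Phi/h$ to unit length recovers $\Phi$.

*Step 4: splits.* A split identifies $(X,Y)$ with two independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$. Then $\varrho=\varrho_1\varrho_2$ and $K=K_1\otimes K_2$, with each operator rescaled to have top eigenvalue one. Step 2 applies to both pairs. Hence $h=h_1h_2$, and $X_1,X_2$ remain independent under $\tilde\pi$.

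Take orthonormal eigenfunctions of $K_1$ for all its positive eigenvalues $1=\alpha_0>\alpha_1\ge\cdots$. Divide them by $h_1$ to obtain $u_0=1,u_1,\dots$. Define $\beta_l$ and $v_l$ from $K_2$ in the same way. Then

$$H_j=\operatorname{span}\{u_iv_l:\alpha_i\beta_l=\lambda_j\}.$$

Every $\alpha_i$ and $\beta_l$ is an eigenvalue of $K$. Consequently $\mathcal F_j=\mathcal F_j^1\vee\mathcal F_j^2$, where

$$\mathcal F_j^1=\sigma(u_i:\alpha_i\ge\lambda_j),\qquad\mathcal F_j^2=\sigma(v_l:\beta_l\ge\lambda_j).$$

Consider a generator $u_iv_l$ of $H_j$.

- If $i,l\ge1$, then $\alpha_i,\beta_l>\lambda_j$. The generator is $\mathcal F_{j-1}$-measurable and contributes zero to $W_j$.
- If $l=0$, independence shows that it contributes $u_i-\tilde{\mathbb E}[u_i\mid\mathcal F^1_{j-1}]$, a centered function of $X_1$.
- If $i=0$, it likewise contributes a centered function of $X_2$.

The last two kinds are orthogonal. A function of both $X_1$ alone and $X_2$ alone is constant, so they span exactly the two subspaces in (b). ∎

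Let $W_0=\mathbb R^D$, with basis vector $e_i$ standing for sub-action $i$. Let $W=\bigoplus_{j\ge0}W_j$ be the external, algebraic, orthogonal direct sum. A vector $w\in W$ is evaluated at $(s,a)$ by adding its components.

Call a subspace $V$ *graded* if it is the sum of the spaces $V\cap W_j$, and $V\cap W_0$ is spanned by some of the $e_i$. A graded $V$ determines a statistic, generated by the $V\cap W_j$ with $j\ge1$. It also determines a group $\{i:e_i\in V\}$, and hence a triple $T(V)$. The resulting factor is trivial only if $V=0$.

**Lemma A2** *Factorizations correspond to orthogonal decompositions $W=\bigoplus_kV_k$ into graded subspaces for which the triples $T(V_k)$ are mutually independent.*

**Proof.** Given a factorization, let $V_k$ be spanned by the $e_i$ with $i\in g_k$ and by the elements of the $W_j$ that are functions of $\phi_k$. Lemma A1(b), applied to factor $k$ against the rest, shows that the $V_k$ are orthogonal.

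Suppose $w\in W_j$, $j\ge1$, is orthogonal to all of them. For each $k$, it is then a function of the factors other than $k$. By independence it is a function of $(\phi_l)_{l>m}$ for every $m$. Kolmogorov's zero-one law makes it constant, and hence zero. So $W=\bigoplus_kV_k$.

A bounded function of $\phi_k$ equals its conditional expectation given all the $V_l$. By independence this is its conditional expectation given $V_k$. So $V_k$ generates $\phi_k$.

Conversely, a decomposition with independent triples is a factorization by Lemma A1(a). The subspaces attached to this factorization contain the $V_k$ and are orthogonal, so they equal the $V_k$. ∎

A *split projection* is the orthogonal projection of $W$ onto one side of a split. It preserves every $W_j$. We write $P^1=P$ and $P^0=I-P$.

**Lemma A3** *Let $\mathcal P$ be any family of split projections. For $\chi:\mathcal P\to\{0,1\}$, put*

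$$V^\chi=\{w:Pw=\chi(P)w\ \text{ for all }P\in\mathcal P\},\qquad G=\Big(\bigoplus_\chi V^\chi\Big)^\perp.$$

*The nonzero spaces among the $V^\chi$ and $G$ form a factorization. The factor $G$ is uncontrolled, and the variables $w(S),w(S')$ with $w\in G$ are jointly Gaussian.*

**Proof.** These spaces are graded and invariant under $\mathcal P$, and only countably many are nonzero. Each $e_i$ is a joint eigenvector, so $G$ is uncontrolled.

The remaining claims can be checked on finitely many $W_j$ at a time. Fix $n$ and let

$$E=(W_0\oplus\dots\oplus W_n)\oplus(W_1\oplus\dots\oplus W_n),\qquad\xi(w,w')=w(S,A)+w'(S').$$

Each $P\in\mathcal P$ acts on both summands, and the families $\xi(P^1E)$ and $\xi(P^0E)$ are independent. Write $E=\bigoplus_\chi E^\chi\oplus E^G$ for the induced decomposition, keeping only the nonzero $E^\chi$.

*Step 1: moments.* Let $E^*$ be the subspace of vectors $v$ for which $\xi(v)$ has finite moments of all orders. If a sum of two independent variables is in $L^q$, so is each summand. Hence $E^*$ is invariant under $\mathcal P$.

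Take $P,Q\in\mathcal P$ and a plane from Jordan's lemma. Choose unit vectors $u,u'$ in the plane with $Pu=u$ and $Pu'=0$. The variables $\xi(u),\xi(u')$ are independent, and so are the two variables obtained by rotating them to the axes of $Q$. By the Darmois–Skitovich theorem, the plane lies in $E^*$.

Thus $PQ-QP$ has range in $E^*$. It must vanish on the invariant subspace $(E^*)^\perp$. That subspace is therefore spanned by joint eigenvectors, which gives $E^G\subseteq E^*$.

*Step 2: contraction.* Choose $P_1,\dots,P_m\in\mathcal P$ whose restrictions to $E$ span the restrictions of all members of $\mathcal P$. A *word* is one of the $2^m$ products $U=P_m^{b_m}\cdots P_1^{b_1}$ with $b\in\{0,1\}^m$. Put $\Psi(v)=\mathbb Ee^{i\xi(v)}$. Splitting successively by $P_1,\dots,P_m$ gives

$$\sum_U|Uv|^2=|v|^2,\qquad\Psi(v)=\prod_U\Psi(Uv).\tag{2}$$

If $|Uv|=|v|$, then each projection in $U$ fixes $v$, so $v$ lies in a joint eigenspace. By compactness there is $\theta<1$ such that every word has norm at most $\theta$ on $E^G$.

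*Step 3: Gaussianity.* Let $c_q$ be the largest absolute $q$-th cumulant of $\xi(v)$ over the unit ball of $E^G$. It is finite by Step 1. Cumulants add along the product in (2), so $c_q\le\theta^{q-2}c_q$. Hence $c_q=0$ for $q\ge3$. A Gaussian law is determined by its moments, so every $\xi(v)$ with $v\in E^G$ is Gaussian.

*Step 4: independence.* Let $v=\sum_\chi v_\chi+u$ with $v_\chi\in E^\chi$ and $u\in E^G$. For each $\chi$, exactly one word $U_\chi$ fixes $E^\chi$, and the others annihilate it. Different $\chi$ have different words. Iterating (2) $\ell$ times gives

$$\Psi(v)=\Pi_\ell\prod_\chi\Psi(v_\chi+U_\chi^\ell u),\qquad\Psi(u)=\Pi_\ell\prod_\chi\Psi(U_\chi^\ell u).$$

The same number $\Pi_\ell$ collects the remaining sequences of $\ell$ words in both identities. Since $U_\chi^\ell u\to0$, the second identity gives $\Pi_\ell\to\Psi(u)$. The first then gives $\Psi(v)=\Psi(u)\prod_\chi\Psi(v_\chi)$, which is mutual independence. ∎

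### A.3. Identifiability proofs

**Proof sketch for Theorem 1.** A maximal commuting family of split projections gives a prime factorization. By Lemma A3, a split can cut across a prime only inside the Gaussian factor. There, the argument of Schur's lemma produces a Gaussian pair.

**Proof of Theorem 1.**

*Step 1: existence.* The projections onto the factors of a given factorization commute. By Zorn's lemma, extend them to a maximal commuting family $\mathcal P$ of split projections. For this family $G=0$. Lemma A3 gives a factorization into the nonzero $V^\chi$, and it refines the given one.

Suppose some $V^\chi$ is not prime. By Lemma A2, it has a proper nonzero subspace whose projection is a split projection. This projection commutes with $\mathcal P$ but is not scalar on $V^\chi$, which contradicts maximality. This proves (a).

*Step 2: two kinds of primes.* Fix a prime factorization $W=\bigoplus_kV_k$, with projections $P_k$. Apply Lemma A3 to the family of *all* split projections. Then

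$$V_k=P_kG\oplus\bigoplus_{\chi(P_k)=1}V^\chi.$$

The summands have independent triples, so only one is nonzero. Each prime is therefore either some $V^\chi$ or a subspace of $G$.

*Step 3: a split links only Gaussian pairs.* Let $Q$ be a split projection, and suppose $B=P_lQP_k\ne0$ with $k\ne l$. Since $Q$ is scalar on each $V^\chi$, both $V_k$ and $V_l$ lie in $G$.

Let $C$ be any of the four bilinear forms $C(u,v)=\mathrm{Cov}(u(X),v(\tilde X))$ on $G$, where $X,\tilde X\in\{S,S'\}$. For every split projection $P$, independence of its sides gives

$$C(Pu,v)=C(Pu,Pv)=C(u,Pv).$$

With $B^*=P_kQP_l$, it follows that $C(Bu,v)=C(u,B^*v)$ and $C(B^*Bu,v)=C(u,B^*Bv)$.

The operator $B^*B$ is self-adjoint and preserves each finite-dimensional space $V_k\cap W_j$. So $V_k$ is the orthogonal sum of its eigenspaces, which are graded. Different eigenspaces are orthogonal for all four forms $C$. Their triples are jointly Gaussian, and hence mutually independent. Since $V_k$ is prime, $B^*B=cI$ on $V_k$, with $c>0$.

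In the same way, $BB^*$ is a positive scalar on $V_l$. Thus $B/\sqrt c$ is a bijection from $V_k$ to $V_l$ that preserves all four forms. Let $\gamma_k$ list bases of the spaces $V_k\cap W_j$, and let $\gamma_l$ list their images. These coordinates show that $k,l$ form a Gaussian pair.

*Step 4: Gaussian pairs can be rotated.* Given a Gaussian pair $k,l$, put $\gamma_\pm=\gamma_k\pm\gamma_l$. The triples of $\gamma_+$ and $\gamma_-$ are jointly Gaussian and uncorrelated. So $\gamma_+,\gamma_-$ can replace the primes $k,l$ in the factorization.

Prime $k$ is independent of neither $\gamma_+$ nor $\gamma_-$. It therefore lies in neither side of the split of $\gamma_+$ against the rest. By Step 2, $V_k\subseteq G$. Moreover, refining the new factorization by (a) gives a prime factorization in which prime $k$ does not occur.

*Step 5: conclusion.* Let $k$ be unpaired and let $Q$ be a split projection. By Step 3, $QV_k\subseteq V_k$. Then $V_k=QV_k\oplus(I-Q)V_k$ with independent triples, so $Q$ is $0$ or $I$ on $V_k$.

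The range of $Q$ is thus a sum of unpaired primes and a subspace of the sum of the paired primes. By Step 4, bases of the paired primes are Gaussian coordinates. Every factor is a side of a split, so (b) follows.

In another prime factorization, each unpaired $V_k$ lies in exactly one factor, as an independent summand. Since that factor is prime, it equals $V_k$. This gives uniqueness when there is no Gaussian pair, and Step 4 gives the converse. ∎

**Proof of Theorem 2.**

*Step 1: the candidate.* For each set $g$ that is a group of some additive factorization, choose an additive split with group $g$. This gives a finite family $\mathcal P$. Lemma A3 gives a finite factorization into spaces $V^\chi$ and $G$. Each of its groups lies inside or outside every chosen $g$. So its grouping refines all additive groupings, and it remains to prove that it is additive.

Assume $\mathbb Er=0$. Let $X_\chi$ be the current state and actions of factor $V^\chi$, and let $Y$ be the current state of $G$. Write the Hoeffding (ANOVA) decomposition of $r$ in these independent variables as $r=\sum_Jr_J$. Here $r_J$ depends only on the variables in $J$ and has mean zero in each of them.

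*Step 2: no interaction between two $X_\chi$.* For $P\in\mathcal P$, let $\mathbb E_P$ denote conditioning on the current state and actions of side $P$. The two summands of $r$ across this split are independent, and hence square integrable. So $r=\mathbb E_Pr+\mathbb E_{I-P}r$.

Side $P$ is generated by the $X_\chi$ with $\chi(P)=1$ and by $PG$. Thus $\mathbb E_P$ is a tensor product of conditional expectations in the separate variables, and it commutes with the Hoeffding projections. Hence

$$r_J=\mathbb E_Pr_J+\mathbb E_{I-P}r_J.\tag{3}$$

If $X_\chi\in J$, conditioning on the side that omits $X_\chi$ annihilates $r_J$. If $J$ contains two different $X_\chi$, some $P$ separates them, and (3) gives $r_J=0$.

*Step 3: no interaction with $Y$.* Let $J=\{X_\chi,Y\}$. By (3), for almost every $x$, the centered function $r_J(x,\cdot)$ is fixed by conditioning on $P^{\chi(P)}G$, for every $P\in\mathcal P$. Let $\Gamma$ be the product of these conditional expectations, and let $U_\chi$ be the corresponding product of projections.

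For $u\in G$, put $\mathcal E(u)=e^{u(S)}/\mathbb Ee^{u(S)}$. Independence of the sides gives $\Gamma\mathcal E(u)=\mathcal E(U_\chi u)$. As in Step 2 of Lemma A3, $U_\chi^\ell u\to0$ within a finite-dimensional space. So $\Gamma^\ell\mathcal E(u)\to1$ in $L^2$.

These exponentials span a dense subspace, and $\Gamma$ is a contraction. Hence $\Gamma^\ell$ converges strongly to the expectation, and a centered function fixed by $\Gamma$ is zero. Only the terms $r_J$ with one variable remain. ∎

**Proof of Corollary 1.** By Assumption 1(i) and induction, the state law at every time is absolutely continuous with respect to $\mu$. A product formula for the kernel can therefore be iterated. Every invertible split of the original MDP is thus a split of the $L$-step MDP.

The spaces that Lemma A1 gives for the $L$-step MDP then have properties (a) and (b) for the original one. Lemmas A2 and A3 and the two proofs above use only these properties and Assumption 1(i). ∎

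### A.4. Stability

**Proof sketch for Theorem 3.** We summarize each encoder by its affinities to a fixed list of states. These summaries lie in a compact set and converge to a randomized exact split. Proposition 1 removes the randomization.

**Proof of Theorem 3.** We prove the following claim.

*If $\mathcal L(\psi^n,g)\to0$, there are a subsequence and a split $(\phi_1,\phi_2)$ of the reduced MDP, with groups $g$ and $[D]\setminus g$, such that*

$$\mathbb E\,\mathrm{Var}\big(f(S)\mid\psi_i^n(S)\big)\to0$$

*for $i=1,2$ and every bounded function $f$ of $\phi_i$.*

The claim implies the theorem. If (a) or (b) failed, there would be a sequence of counterexamples with loss tending to zero. After passing to a subsequence, they share one set $g$. By Theorem 1(b), each unpaired prime lies, with its actions, in one side of the limiting split. All controlled primes are unpaired, so this contradicts either failure.

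*Step 1: affinities nearly multiply.* The affinity of two laws is $\int\sqrt{d\alpha\,d\beta}$. It is multiplicative over products. Replacing $\alpha$ by $\hat\alpha$ changes it by at most $\|\alpha-\hat\alpha\|^{1/2}$.

Let $b^+(s,t)$ be the affinity of the densities $\kappa(s,\cdot,\cdot)$ and $\kappa(t,\cdot,\cdot)$. Let $b^-(s,t)$ be that of $\kappa(\cdot,\cdot,s)$ and $\kappa(\cdot,\cdot,t)$. Define $b^\pm_{i,n}$ in the same way for the $i$-th triple encoded by $\psi^n$.

The second term of the loss lets us replace $\kappa$ by $\kappa_{\psi^n}$, the density of the encoded transition, with vanishing mean error. The first term and (1) then let us replace the encoded conditional laws by products. Hence

$$b^\pm(s,t)-\prod_{i=1}^2b^\pm_{i,n}\big(\psi^n_i(s),\psi^n_i(t)\big)\longrightarrow0\quad\text{in }L^1(\mu\otimes\mu).\tag{4}$$

For $b^-$, the argument gives convergence under $\mu'\otimes\mu'$. Boundedness and Assumption 1(i) transfer it to $\mu\otimes\mu$.

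*Step 2: a fixed list of states.* Along a subsequence, (4) holds in $L^1(\mu)$, as a function of $s$, for every $t$ in a set $\mathcal S_0$ of full measure. Choose $t_1,t_2,\ldots\in\mathcal S_0$ whose forward and backward square-root densities are dense among those of $\mathcal S_0$.

The sequence $\beta(s)=(b^\pm(s,t_m))_{m,\pm}$ lists inner products with these densities, so it determines $R(s)$. Put

$$U_i^n(s)=\big(b^\pm_{i,n}(\psi_i^n(s),\psi_i^n(t_m))\big)_{m,\pm}\in[0,1]^{\mathbb N}.$$

This is a function of $\psi_i^n(s)$. By (4), $U_1^nU_2^n\to\beta$ in $L^2(\mu)$ in each coordinate.

*Step 3: the limit.* Pass to a subsequence along which $U^n=(U_1^n,U_2^n)$ has a Young measure limit $e$. Given $(S,A,S')$, draw $U\sim e(\cdot\mid S)$ and $U'\sim e(\cdot\mid S')$ independently. For continuous $F,F'$ and bounded measurable $c$,

$$\mathbb E\big[F(U^n(S))\,c(A)\,F'(U^n(S'))\big]\longrightarrow\mathbb E\big[F(U)\,c(A)\,F'(U')\big].\tag{5}$$

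To see this, write both sides as integrals against $\kappa\,d\mu\,d\nu\,d\mu'$. If $\kappa$ is replaced by a product of integrable functions of $s$, $a$ and $s'$, convergence follows from weak-* convergence and $\mu'\ll\mu$. Such products span a dense subspace of $L^1$, and the integrands are uniformly bounded. This proves (5).

Apply (5) to test functions that are products over the two sides. Since the first term of the loss tends to zero, $(U_1,A^g,U_1')$ and $(U_2,A^{[D]\setminus g},U_2')$ are independent.

In each coordinate, expanding the square and using weak-* convergence gives

$$\mathbb E\big(U_1U_2-\beta(S)\big)^2=\lim_n\mathbb E\big(U_1^n(S)U_2^n(S)-\beta(S)\big)^2=0.$$

So $U$ determines $R(S)$.

*Step 4: removing the randomization.* The enlarged transition $((S,U),A,(S',U'))$ satisfies Assumption 1(i) and (ii), with the same density $\kappa(s,a,s')$. Its reduced state is $R(S)$. By Step 3, $(U_1,U_2)$ is a split of it. Proposition 1 gives a split $(\phi_1,\phi_2)$ of the reduced MDP in which $\phi_i(S)$ is almost surely a function of $U_i$.

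Let $f$ be a bounded function of $\phi_i$, and let $\delta>0$. Choose a continuous $F$ with $\mathbb E(f(S)-F(U_i))^2<\delta$. Expanding the square again shows that $\mathbb E(f(S)-F(U_i^n(S)))^2<\delta$ for large $n$. Since $U_i^n$ is a function of $\psi_i^n$, the claim follows. ∎

**Proof of Corollary 2.** Put $\delta=\|\mathbb P-\widehat{\mathbb P}\|$. Each of $\Lambda,\Lambda_1,\Lambda_2$ is within $\delta$ of its fitted version, and $\hat\Lambda=\hat\Lambda_1\otimes\hat\Lambda_2$. So the first term of the loss is at most $3\delta$.

The law with density $\kappa_\psi$ draws $(z,a,z')$ from $\Lambda$, and then draws $s\sim\mu(\cdot\mid z)$ and $s'\sim\mu'(\cdot\mid z')$ independently. By sufficiency, $\widehat{\mathbb P}$ has the same form with fitted ingredients. By (1), replacing the two conditional laws costs at most $4\delta$. Replacing $\Lambda$ costs at most $\delta$. So this law is within $5\delta$ of $\widehat{\mathbb P}$, and the second term is at most $6\delta$. ∎

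**Proof of Corollary 3.** One direction is Theorem 3(a). For the other, merge primes to obtain a split with group $g$. Approximate each side by an increasing sequence of finite partitions that generates it. The first term of the loss stays zero, and the second tends to zero by martingale convergence. ∎

### A.5. Counterexamples

**Proof of Proposition 2(a).** We use the failure of unique factorization for polynomials with nonnegative integer coefficients (Nakayama and Hashimoto, 1950).

*Step 1: polynomials as laws.* For such a polynomial $F=\sum_jc_jx^j$ with $c_0>0$, let $[F]$ be the law that has $c_j$ atoms of weight proportional to $2^{-j}$. Up to relabeling, $[F]$ determines $F$, and $[FF']=[F]\otimes[F']$. If $[F]$ is a product of finite laws, the weight ratios within each of them are powers of two. So each has the same form.

Let $f_0=1+x$, $f_1=1+x+x^2$ and $t=1-x+x^2$. Then $f_0t=1+x^3$ and $f_1t=1+x^2+x^4$. For $a\in\{0,1\}^3$, put

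$$F_a=f_{a_1}\,t^{a_2}f_{a_3}.$$

*Step 2: the MDP.* Action $a$ produces a record $(a,\omega)$ with a fresh $\omega\sim[F_a]$. The state consists of the last two records. Take $\nu$ uniform and $\mu$ stationary. The chain is finite, irreducible and aperiodic, so Assumption 1(i) and (ii) hold. The forward law reveals the newer record and the backward law reveals the older one. So the MDP is reduced.

The identity $[F_a]=[f_{a_1}]\otimes[t^{a_2}f_{a_3}]$ divides each record into two independent records. The relabeling may depend on $a$, because the record stores $a$. This gives the grouping $\{\{1\},\{2,3\}\}$. The other grouping follows by symmetry.

*Step 3: no common refinement.* Suppose a factorization has three singleton groups, and merge its uncontrolled factors into the first factor. It is invertible because the MDP is reduced. The transition laws from one fixed state then give

$$F_a=G_1(a_1)\,G_2(a_2)\,G_3(a_3),$$

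where all the polynomials have nonnegative integer coefficients and constant term one. Now $G_2(0)$ divides both $f_0^2$ and $f_1^2$, which are coprime. So $G_2(0)=1$. Hence $G_2(1)=t$, which has a negative coefficient. This is a contradiction. ∎

**Proof of Proposition 2(b).** We use Gaussian measures on a compact group; see Feldman (2008) for background.

*Step 1: the chain.* Let $\Sigma$ be the compact dual of the discrete group $\mathbb Q$. It is a vector space over $\mathbb Q$. The map $\iota:\mathbb R\to\Sigma$ given by $\iota(x)(q)=e^{iqx}$ is $\mathbb Q$-linear. Let $S=(Z_1,Z_2)$ have Haar law on $\Sigma^2$, and let $Z_i'=Z_i+\iota(N_i)$ with independent standard Gaussians $N_i$.

The transition operator $M$ multiplies the character indexed by $q\in\mathbb Q^2$ by $e^{-|q|^2/2}$. These eigenvalues are nonzero, so the transition law determines the state. They are below one for $q\ne0$, so $M$ preserves the norm only of constants. This gives Assumption 1(iii), and stationarity gives (i).

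*Step 2: two splits.* Both $(Z_1,Z_2)$ and

$$(Y_1,Y_2)=\tfrac15\,(3Z_1+4Z_2,\ -4Z_1+3Z_2)$$

are splits, because this rational rotation preserves Haar measure and the law of $(N_1,N_2)$. Each pair $(Z_1,Y_i)$ is an invertible rational image of $S$, so $Z_1$ is independent of $Y_i$. No nontrivial factor therefore lies in both $Z_1$ and some $Y_i$.

If Theorem 1(a) and (b) held, there would thus be a paired prime. In particular, some nontrivial factor would have Gaussian coordinates.

*Step 3: no factor is Gaussian.* The closed span of the centered coordinates of such a factor is invariant under $M$, by Gaussian regression. Since $M$ is self-adjoint with a complete eigenbasis, this span contains a unit eigenfunction $u$. Write $Mu=\lambda u$ with $\lambda=e^{-\rho^2/2}$ and $\rho>0$. The Fourier coefficients of $u$ are supported on the circle $|q|=\rho$.

Given $S$, the variable $u(S')$ is Gaussian with mean $\lambda u(S)$ and variance $1-\lambda^2$. Hence $M(u^2-1)=\lambda^2(u^2-1)$, so the coefficients of $u^2-1$ are supported on $|q|=\sqrt2\rho$.

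Choose $q$ with $\hat u(q)\ne0$. The point $2q$ is a sum of two points on the circle of radius $\rho$ in only one way. So $u^2-1$ has the nonzero coefficient $\hat u(q)^2$ at radius $2\rho$. This is a contradiction. ∎
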